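\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

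\title{\bf The Cost of Changing Curvature:\\ Gauss-Newton Optimization for Training ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic second-order methods such as Exact Gauss-Newton (EGN) are run on ReLU networks but analyzed for smooth losses. We determine what the kinks cost. For every ReLU network and every uniformly positive definite preconditioner, however it depends on the mini-batches, bounded runs obey the stationarity bound of smooth optimization with one extra term: the squared $2$-variation of the preconditioner per iteration. The loss in the exponents is arbitrarily small. The extra term is sharp, and Gauss-Newton attains it. With damping $\lambda\ge1$ and curvature refreshed every $P$ iterations, the worst-case squared stationarity error at small learning rates is $(\lambda^2P)^{-1+o(1)}$. An obstruction remains without sampling: under a rank condition, full-batch Gauss-Newton never converges to a critical point near which the gradients stay away from zero. Consequently, Gauss-Newton with a moving average of the curvature and a convergent averaging weight finds critical points on all ReLU networks if and only if that weight tends to zero.
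\end{abstract}

\section{Introduction}

Most optimizers for deep learning multiply a stochastic gradient by a preconditioning matrix $\bC_t$. In Adam~\cite{adam} this matrix is diagonal. In Gauss-Newton and natural gradient methods~\cite{kfac,ren} it is the inverse of a damped curvature matrix. The EGN algorithm of Korbit, Adeoye, Bemporad and Zanon~\cite{egn} rebuilds the curvature from the current mini-batch at every iteration and solves the resulting linear system exactly.

Two gaps separate such methods from their theory. First, the preconditioner and the gradient share a mini-batch, so the mean step need not be a descent direction. The analysis of EGN excludes this by hypothesis~\cite[Assumption~5.4]{egn}. Second, that analysis requires a twice differentiable loss, whereas the networks in the accompanying experiments use ReLU activations.

The second gap may look technical, since stochastic gradient descent (SGD) converges on ReLU networks~\cite{davis,bolte}. Near a kink, however, the iterates cross back and forth, and the gradients on the two sides cancel only on average. The Gauss-Newton matrix jumps across the same kink. The two gradients are therefore multiplied by different matrices, and the cancellation fails however small the learning rate is.

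We show that one quantity controls both gaps. Let $v$ be the squared $2$-variation of $(\bC_t)$ per iteration, and let $S$ be the nonsmooth counterpart of the squared gradient norm (Section~\ref{sec:prelim}). For every $\gamma>0$, a bounded run with a learning rate of order $T^{-1/2}$ satisfies
\begin{equation}\label{eq:intro}
\frac1T\sum_{t<T}\EE\,S(\w_t)\le c\,T^{\gamma}\Big(\frac1{\sqrt T}+v\Big).
\end{equation}
The paper establishes three results.
\begin{itemize}
\item A descent inequality that implies~\eqref{eq:intro} (Theorem~\ref{thm:main}). It allows any architecture, momentum, and arbitrary dependence between the preconditioner and the gradient.
\item A matching lower bound for Gauss-Newton itself (Theorem~\ref{thm:lower}). The term $v$ is needed for small and for rare changes of the preconditioner alike, even when the curvature carries no sampling error.
\item A general obstruction for full-batch Gauss-Newton (Theorem~\ref{thm:never}), and from it a necessary and sufficient condition on curvature averaging (Corollary~\ref{cor:iff}). A lazy version of EGN, which is cheaper than EGN, converges on every ReLU network when its iterates are bounded.
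\end{itemize}

\section{Related Work}

Table~\ref{tab:survey} lists the closest guarantees. They fall into three groups.

\begin{table}[t]
\centering\small
\caption{Convergence guarantees closest to ours}\label{tab:survey}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Loss}&\textbf{Preconditioner}&\textbf{Guarantee}\\
\midrule
\cite{egn}&smooth&Gauss-Newton, descent assumed&in expectation\\
\cite{fgn}&smooth&independent mini-batch&asymptotic\\
\cite{gold}&smooth&same batch, volume sampling&asymptotic\\
\cite{davis,bolte}&definable&none&asymptotic\\
\cite{xiao}&definable&Adam, weights tied to learning rate&asymptotic\\
\cite{chzhen}&semialgebraic&none&exponent depends on strata\\
This paper&ReLU networks&arbitrary&rate~\eqref{eq:intro}, sharp in $v$\\
\bottomrule
\end{tabular}
\end{table}

For smooth losses, the coupling between gradient and preconditioner is a known source of bias~\cite{reddi,nayak}. It can be removed by drawing a second mini-batch~\cite{fgn} or by volume sampling~\cite{gold}. Once $\bC_t$ is independent of the current batch, the usual proof~\cite{bottou} works no matter how quickly $\bC_t$ changes. Our lower bounds show that this is false for ReLU networks.

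For nonsmooth networks, asymptotic convergence is known for SGD~\cite{davis,bolte} and for Adam-type methods whose averaging weights vanish with the learning rate~\cite{xiao}. Lai and Song~\cite{lai} brought Lipschitz stratifications to the subject. Chzhen and Schechtman~\cite{chzhen} used them to obtain the rate $T^{-2/(3R+8)}$ for deterministic subgradient descent, where $R$ can be as large as the dimension. Their certificate is a Riemannian gradient on a nearby stratum and differs from ours.

A third group proves rates for Goldstein stationarity~\cite{goldstein} on general Lipschitz functions by randomizing the algorithm~\cite{zhang,cutkosky,scaling}; see also~\cite{liu} for Adam. Those rates have explicit constants, but they do not cover Gauss-Newton steps.

We borrow several tools. Lipschitz vector fields tangent to a stratification go back to Mostowski~\cite{most} and Parusi\'nski~\cite{paru}. Kirchheim, Kopeck\'a and M\"uller~\cite{kkm} used such fields, with constants independent of angles, to study products of projections. Our integral estimate is a dyadic form of Young's inequality~\cite{young}. Reusing curvature is a standard way to save computation~\cite{doikov}.

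\section{Preliminaries}\label{sec:prelim}

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or the spectral norm. The letter $c$ stands for a positive constant that may change from line to line.

\subsection{ReLU Networks and Stationarity}

A \emph{ReLU network} $\Phi(\bb x;\w)\in\rr^{n_c}$, with weights $\w\in\rr^d$, is any finite composition of $C^\infty$ maps and scalar gates $z\mapsto z_+=\max(z,0)$. We minimize
\[
\calL(\w)=\frac1N\sum_{i=1}^N\ell(\bb y_i,\Phi(\bb x_i;\w)),
\]
where $\ell$ is the squared error or the softmax cross-entropy. Fixing every gate on every sample to be on or off gives smooth functions $f_1,\dots,f_M$. Let $j(\w)$ be the pattern at $\w$, a gate being on when its input is positive. The loss and the backpropagation gradient are
\begin{equation}\label{eq:pieces}
\calL(\w)=f_{j(\w)}(\w),\qquad \g(\w)=\nabla f_{j(\w)}(\w).
\end{equation}

Let $\partial_\delta(\w)$ be the convex hull of $\{\g(\w'):\|\w'-\w\|\le\delta\}$. In the spirit of~\cite{goldstein,scaling}, define
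\[
S_h(\w)=\inf_{\delta\ge0}\Big[\dist(0,\partial_\delta(\w))^2+\frac{\delta^2}{h^2}\Big],\qquad S=S_1 .
\]
If $\g$ is $L$-Lipschitz, then $S_h$ lies between $\|\g\|^2/(1+L^2h^2)$ and $\|\g\|^2$. In general $S_h\ge S$ for $h\le1$, and $\sqrt S$ is $1$-Lipschitz.

We call $\w$ \emph{critical} if $S(\w)=0$. Equivalently, zero is a convex combination of limits of $\g(\w')$ as $\w'\to\w$. Since $\g=\nabla\calL$ almost everywhere, every Clarke stationary point is critical.

\subsection{Preconditioned Gradient-based Optimization}

Given mini-batch gradients $\hat\g_t$ and momentum parameters $\beta,\beta'\in[0,1)$, we study
\begin{equation}\label{eq:scheme}
\begin{gathered}
\bb m_t=\beta\bb m_{t-1}+(1-\beta)\hat\g_t,\qquad
\bb d_t=\beta'\bb d_{t-1}-(1-\beta')\bC_t\bb m_t,\\
\w_{t+1}=\w_t+\alpha_t\bb d_t,
\end{gathered}
\end{equation}
with $\bb m_{-1}=\bb d_{-1}=0$. The learning rates $\alpha_t>0$ are deterministic and nonincreasing. The \emph{squared $2$-variation} of the preconditioner on a window of $K$ iterations is
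\begin{equation}\label{eq:var}
V_{s,K}=\max_{s\le t_0<\dots<t_k<s+K}\ \sum_{i=1}^k\|\bC_{t_i}-\bC_{t_{i-1}}\|^2 .
\end{equation}

\subsection{Generalized Gauss-Newton Matrix}

For sample $i$, let $\bJ_i$ be the backpropagation Jacobian of $\Phi$. Let $\bb r_i$ and $\bQ_i\succeq0$ be the gradient and Hessian of $\ell$ in the network output. Both are continuous in $\w$. For both losses $\bb r_i$ lies in the range of $\bQ_i$; for cross-entropy that range consists of the vectors with zero sum. Stacking over a batch of size $b$ gives
\[
\hat\g=\tfrac1b\bJ^\top\bb r,\qquad \bH=\tfrac1b\bJ^\top\bQ\bJ .
\]

\section{Algorithm}

Let $\bH_t$ be the Gauss-Newton matrix of batch $t$. For weights $\nu_t\in[0,1]$ with $\nu_0=1$, put
\begin{equation}\label{eq:gn}
\bar\bH_t=(1-\nu_t)\bar\bH_{t-1}+\nu_t\bH_t,\qquad \bC_t=(\bI+\bar\bH_t/\lambda)^{-1}.
\end{equation}
The choice $\nu_t\equiv1$, $\beta=0$ is EGN with fixed damping $\lambda$ and learning rate $\lambda\alpha_t$. The choice $\nu_t\in\{0,1\}$ preserves the low rank and gives Algorithm~\ref{alg:lazy}. We say that it has \emph{period} $P$ if the refresh times are $0,P,2P,\dots$

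\begin{algorithm}[h]
\caption{Lazy EGN}\label{alg:lazy}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\w_0$, damping $\lambda$, learning rates $\alpha_t$, refresh times $\mathcal R\ni0$.
\FOR{$t=0,1,\dots$}
\STATE Draw a mini-batch and compute $\hat\g_t$
\STATE If $t\in\mathcal R$, store its $\bJ,\bQ$ and factorize $\bQ\bJ\bJ^\top+b\lambda\bI$
\STATE $\w_{t+1}\leftarrow\w_t-\alpha_t\big[\hat\g_t-\bJ^\top(\bQ\bJ\bJ^\top+b\lambda\bI)^{-1}\bQ\bJ\hat\g_t\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The bracket equals $\bC_t\hat\g_t$ by the Woodbury identity. When $d\ge bn_c$, a refresh costs $O(b^2n_c^2d)$, as in EGN. Every other iteration costs one gradient and $O(bn_cd)$ further operations.

\begin{lemma}\label{lem:var}
If $0\preceq\bH_t\preceq\bar h\bI$ for all $t$, then~\eqref{eq:gn} satisfies $V_{s,K}\le(\bar h/\lambda)^2\sum_{s<t<s+K}\nu_t$.
\end{lemma}
\begin{proof}
For $k<l$ the resolvent identity gives
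$\|\bC_l-\bC_k\|\le\|\bar\bH_l-\bar\bH_k\|/\lambda\le(\bar h/\lambda)\min(1,\sum_{k<t\le l}\nu_t)$. Square and sum.
\end{proof}

\subsection{Comparison to Existing Methods}

Both a period $P$ and a moving average with weight $1/P$ give a variation of order $1/(\lambda^2P)$ per iteration. EGN is the case $P=1$, and SGD has no variation.

Adam without bias correction has $\bC_t=\varepsilon\operatorname{diag}(\sqrt{\bb v_t}+\varepsilon)^{-1}$, where $\bb v_t$ averages squared gradients with weight $1-\beta_2$. Since $|\sqrt x-\sqrt y|^2\le|x-y|$, bounded gradients give $V_{s,K}\le cK(1-\beta_2)$.

\section{Convergence Analysis}

Fix a closed ball $\calW\subset\rr^d$. We use the following conditions.

\begin{assumption}\label{ass:1}
On $\calW$, the loss is $G$-Lipschitz and $\|\nabla f_j\|,\|\nabla^2f_j\|\le G$ for all $j$.
\end{assumption}
\begin{assumption}\label{ass:2}
For some filtration, $\w_t$ is $\calF_t$-measurable and $\hat\g_t$ is $\calF_{t+1}$-measurable. If $\w_t\in\calW$, then $\EE[\hat\g_t|\calF_t]=\g(\w_t)$ and $\|\hat\g_t\|\le G$.
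\end{assumption}
\begin{assumption}\label{ass:3}
If $\w_0,\dots,\w_t\in\calW$, then $\bC_t$ is symmetric and $\mu\bI\preceq\bC_t\preceq\bI$, where $\mu>0$.
\end{assumption}

For uniformly sampled mini-batches and the preconditioner~\eqref{eq:gn}, all three hold on every ball for suitable $G$ and $\mu$. Nothing is assumed about the joint law of $\bC_t$ and $\hat\g_t$. In Lemma~\ref{lem:descent} and Theorem~\ref{thm:main}, the constants depend only on $d,M,G,\mu,\beta,\beta'$ and $\gamma$.

A single step can increase the loss. The next lemma, which is deterministic, shows that a block of steps with small $2$-variation behaves like one gradient step on a smooth function.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass:1} hold and let $\gamma\in(0,\frac12]$. There are $\theta\in(0,1)$ and $c$ with the following property. Let $\alpha n\le\theta$ and $A\ge1$, and let $\w_0,\dots,\w_n\in\calW$ satisfy
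\[
\w_{k+1}=\w_k-\alpha\bB_k(\g(\w_k)+\bb e_k)+\alpha\bb e_k' .
\]
Suppose that the $\bB_k$ are symmetric, that $\frac\mu2\bI\preceq\bB_k\preceq\bI$, and that their squared $2$-variation is at most $\theta^2$. Suppose also that, for every $l$, each sum of $l$ consecutive $\bb e_k$, or of $l$ consecutive $\bb e_k'$, has norm at most $A\sqrt l$. Then
\begin{equation}\label{eq:descent}
\calL(\w_n)-\calL(\w_0)+\frac1c\Big(\alpha n\|\bar\g\|^2+\frac{\delta^2}{\alpha n}\Big)\le cA^2\alpha n^\gamma,
\end{equation}
where $\bar\g=\frac1n\sum_{k<n}\g(\w_k)$ and $\delta$ is the diameter of $\{\w_0,\dots,\w_n\}$.
\end{lemma}

\begin{proof}
We pick the interval on which descent fails most, rescale it, and show that the limiting path descends. Two auxiliary facts are proved in Appendix~\ref{apx}. The substitution $\w\mapsto\bB_0^{-1/2}\w$ changes $G,A,\theta$ and the bounds on $\bB_k$ by bounded factors and keeps the domain convex. So assume $\bB_0=\bI$.

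\emph{Step 1: a priori bounds.} Assign step $k$ to the time interval $[\alpha k,\alpha(k+1))$. Let $\w(t)$ be the linear interpolation and $y(t)=\calL(\w(t))$. Let $\bB(t)$ and $j(t)$ be the matrix and pattern of the current step. Let $\p,\bb n,\bb n'$ be the time integrals of the step functions $\g(\w_k),\bb e_k,\bb e_k'$. Then
\[
d\w=-\bB\,d(\p+\bb n)+d\bb n',\qquad\|\dot\w\|\le cA .
\]
On an interval $[s,t]$ write $\tau=t-s$, write $\Delta$ for increments, and write $\osc$ for the diameter of the range. Put $\Lambda_0=A^2\alpha^{1-\gamma}$. The oscillations of $\bb n$ and $\bb n'$ are at most $A\tau$ if $\tau\le\alpha$, and at most $3A\sqrt{\alpha\tau}$ otherwise. In both cases they are at most $3\sqrt{\Lambda_0\tau^{1+\gamma}}$. Define
\[
E(s,t)=\Delta y+\frac{\|\Delta\p\|^2}{2\tau},\qquad
\Lambda=\max\Big(\Lambda_0,\sup_{s<t}\frac{E(s,t)}{\tau^\gamma}\Big),\qquad
\omega(s,t)=3\Lambda\tau^\gamma-\Delta y .
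\]
Since $E\le cA\tau$, the number $\Lambda$ is finite. Splitting $[s,t]$ at two arbitrary points and applying the definition of $\Lambda$ to the three parts gives
\begin{equation}\label{eq:apriori}
\omega\ge2\Lambda\tau^\gamma,\qquad \osc y\le\omega,\qquad(\osc\p)^2\le2\tau\omega .
\end{equation}
It follows that the value of $\omega$ on any subinterval is at most $3\omega(s,t)$, and that its sum over $2^k$ equal subintervals is at most $3\cdot2^{k(1-\gamma)}\omega(s,t)$.

Let $[\bb q]_k^2$ be the sum of $(\osc\bb q)^2$ over these $2^k$ subintervals. If a path satisfies $\osc\bb q\le c\sqrt{\tau\omega}$ on every interval, then
\begin{equation}\label{eq:decay}
[\bb q]_k\le c\,2^{-k\gamma/2}\sqrt{\tau\omega}.
\end{equation}
This applies to $\p$ and $\bb n$. The variation hypothesis gives $[\bB]_k\le\theta$ and $\|\bB-\bI\|\le\theta$. Lemma~\ref{lem:young} therefore yields
\begin{equation}\label{eq:wp}
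\|\Delta\w+\Delta\p\|\le c\big(\theta+\sqrt{\Lambda_0/\Lambda}\big)\sqrt{\tau\omega}.
\end{equation}
In particular $\osc\w\le c\sqrt{\tau\omega}$, and~\eqref{eq:decay} also applies to $\w$. On the whole interval we get $\alpha n\|\bar\g\|^2+\delta^2/(\alpha n)\le c\,\omega(0,\alpha n)$. This is~\eqref{eq:descent}, provided that $\Lambda\le c\Lambda_0$.

\emph{Step 2: rescaling.} If no $\theta$ and $c$ guarantee $\Lambda\le c\Lambda_0$, there is a sequence of instances with $\theta\to0$ and $\Lambda_0/\Lambda\to0$. We suppress its index. Intervals shorter than $\alpha$ have $E/\tau^\gamma\le c\Lambda_0$, so $\Lambda$ is attained on an interval of length $h\in[\alpha,\theta]$. Translate so that this interval is $[0,h]$ and $\w,\p,y$ vanish at $0$. Set
\[
D=\max\big(E(0,h),\|\p(h)\|^2/h\big)\ge\Lambda h^\gamma ,\qquad\text{so that}\qquad A^2\alpha/D\to0 .
\]
Divide time by $h$, the paths $\w,\p$ by $\sqrt{Dh}$, and all loss values by $D$. In the new units,
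\begin{equation}\label{eq:normal}
E(0,1)\ge0,\qquad\max\big(E(0,1),\|\p(1)\|^2\big)=1,\qquad E(s,t)\le\tau^\gamma .
\end{equation}
From now on let $\omega=3\tau^\gamma-\Delta y$. Then~\eqref{eq:apriori} holds with $\Lambda=1$, and~\eqref{eq:decay} holds for $\p$ and $\w$. Since $y(1)\ge-\frac12$, the function $\omega$ is bounded. Thus $y$ is bounded and $\w$ is uniformly $\frac12$-H\"older. By~\eqref{eq:wp}, $\w+\p\to0$ uniformly.

The rescaled pieces $f_j$ may have huge gradients, but their Hessians are at most $ch\to0$. Put $\bb a_j=\nabla f_j(0)$ and $u_j(\w,y)=f_j(0)+\langle\bb a_j,\w\rangle-y$. The derivative $\dot\p(t)$ is the gradient of piece $j(t)$ at the latest iterate. That iterate lies within $cA\alpha/\sqrt{Dh}\to0$ of $\w(t)$. Also $|f_{j(t)}(\w(t))-y(t)|\le cA\alpha/D\to0$. Writing $\z=(\w,y)$, we conclude that, uniformly in $t$,
\begin{equation}\label{eq:lin}
\|\dot\p(t)-\bb a_{j(t)}\|+|u_{j(t)}(\z(t))|\to0 .
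\end{equation}

\emph{Step 3: testing with tangent fields.} Fix $s<t$. For each instance let $\bb F=(\bb F_w,F_y)$ be a $\kappa$-Lipschitz vector field on $\rr^{d+1}$ that is tangent to every hyperplane $\{u_j=0\}$. Assume that $\kappa$ and $\bb F(\z(s))$ stay bounded. Comparing a point with its projection on the hyperplane gives $|\langle\bb a_j,\bb F_w\rangle-F_y|\le\kappa|u_j|$ everywhere.

Evaluate this at $(\w(r),y(s))$ for $r\in[s,t]$, with the height frozen at $y(s)$. By~\eqref{eq:apriori} and~\eqref{eq:lin},
\[
\big|\langle\dot\p(r),\bb F_w(\w(r),y(s))\rangle-F_y(\w(r),y(s))\big|\le\kappa\,\omega(s,t)+o(1).
\]
Integrate over $r$ and replace $\w(r)$ by $\w(s)$. In the first term the replacement costs at most $c\kappa\tau\omega$, by Lemma~\ref{lem:young} and~\eqref{eq:decay}. In the second it costs at most $\kappa\tau\osc\w\le c\kappa\tau\omega$, because $\tau\le\omega$. Hence
\begin{equation}\label{eq:test}
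\big|\langle\bb F_w(\z(s)),\Delta\p/\tau\rangle-F_y(\z(s))\big|\le c\kappa\,\omega(s,t)+o(1).
\end{equation}

\emph{Step 4: the limit.} Lemma~\ref{lem:field} attaches to $u_1,\dots,u_M$ a bounded number of flats. Take limits along a nonprincipal ultrafilter, pointwise in time, and keep the same notation for the limits. Each flat either converges to a flat of the same dimension or escapes to infinity, in which case we discard it. The limiting path has $\p=-\w$ and satisfies~\eqref{eq:normal}.

Give each time $s$ a label $(\Pi,k)$. Here $\Pi$ is a limit flat of least dimension containing $\z(s)$, and $k$ is a positive integer such that $\z(s)$ has distance at least $1/k$ from all limit flats of smaller dimension. There are countably many labels.

Suppose $s<t$ have the same label. In each instance, project its point $\z(s)$ on the flat approximating $\Pi$, and project the limiting increment $\Delta\z$ on the direction space of that flat. Apply Lemma~\ref{lem:field} to this point and vector with $\rho=1/(2k)$. The resulting fields have $\bb F(\z(s))\to\Delta\z$ and $\kappa\le ck\|\Delta\z\|$. With $e=\|\Delta\w\|^2/\tau$, the limit of~\eqref{eq:test} is
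\[
|\Delta y+e|\le\eta\|\Delta\z\|\le\eta(|\Delta y|+e+\tau),\qquad\eta:=ck\,\omega(s,t).
\]
If $\eta\le\frac1{16}$, this gives $|\Delta y+e|\le2\eta(2e+\tau)$, and so
\begin{equation}\label{eq:secant}
\Delta y+\tfrac34e\le2\eta\tau .
\end{equation}

\emph{Step 5: the contradiction.} We claim that $y(1)+\frac34\|\w(1)\|^2\le0$. If not, choose $\varepsilon>0$ such that
\[
\Psi(t)=y(t)+\tfrac34\big(2\langle\w(1),\w(t)\rangle-\|\w(1)\|^2t\big)-\varepsilon t
\]
has $\Psi(1)>0=\Psi(0)$. On every interval, $\Delta\Psi\le c\tau^\gamma$ and $\Delta\Psi\le\Delta y+\frac34e-\varepsilon\tau$.

For $l\in(0,\Psi(1))$ let $t_l=\inf\{t:\Psi(t)\ge l\}$. The first bound excludes upward jumps, so $\Psi(t_l)=l$ and $t_l$ is strictly increasing in $l$. Uncountably many of these times share a label. Among them are pairs $t_l<t_{l'}$ with $\tau$ and $|\Delta y|$ arbitrarily small, and hence with $\eta$ arbitrarily small. For such a pair~\eqref{eq:secant} gives $l'-l=\Delta\Psi\le(2\eta-\varepsilon)\tau<0$, which is false.

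The claim says that $E(0,1)\le-\frac14\|\p(1)\|^2$. This contradicts~\eqref{eq:normal}.
\end{proof}

Because the lemma holds path by path, its blocks may be chosen after seeing the noise and the preconditioners. This is why no independence is needed in the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let $\gamma\in(0,\frac12]$. There are $\theta\in(0,1)$ and $c$ such that the iteration~\eqref{eq:scheme} has the following properties.

\textup{(a)} Let $\alpha=\alpha_s$ satisfy $\alpha K\le\theta$ and $\alpha_{s+K-1}\ge\alpha/2$. There is an $\calF_{s+K}$-measurable $\zeta\in[0,cK^2]$ with $\EE[\zeta|\calF_s]\le1$ such that, whenever $\w_0,\dots,\w_{s+K}\in\calW$,
\begin{equation}\label{eq:window}
\calL(\w_{s+K})-\calL(\w_s)+\frac\alpha c\sum_{t=s}^{s+K-1}S_{\alpha K}(\w_t)\le c\,\alpha K^\gamma(1+\zeta+V_{s,K}).
\end{equation}

\textup{(b)} Let $\alpha_t\equiv\alpha\le\theta/K$, let $K$ divide $T$, and let the iterates stay in $\calW$. With $v=\frac1T\sum_{i<T/K}\EE V_{iK,K}$,
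\begin{equation}\label{eq:rate}
\frac1T\sum_{t<T}\EE\,S_{\alpha K}(\w_t)\le c\Big[\frac{\calL(\w_0)-\inf\calL}{\alpha T}+K^\gamma\Big(\frac1K+v\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
The iteration has the form required by Lemma~\ref{lem:descent}, with $\bB_t=(\alpha_t/\alpha)\bC_t$ and
\[
\bb e_t=\hat\g_t-\g(\w_t)+\frac{\beta}{1-\beta}(\bb m_{t-1}-\bb m_t),\qquad
\bb e_t'=\frac{\alpha_t}{\alpha}\frac{\beta'}{1-\beta'}(\bb d_{t-1}-\bb d_t).
\]
Since $\|\bb m_t\|,\|\bb d_t\|\le G$ and $\alpha_t$ is monotone, the momentum terms have bounded partial sums. So we may take $A=c(1+Z)$, where
\[
Z=\max_{s\le k<l\le s+K}\frac1{\sqrt{l-k}}\Big\|\sum_{t=k}^{l-1}(\hat\g_t-\g(\w_t))\,1_{\{\w_t\in\calW\}}\Big\| .
\]
We have $Z^2\le4G^2K$. Azuma's inequality in each coordinate and a union bound give $\Pr(Z^2>z\,|\,\calF_s)\le2dK^2e^{-z/c}$. Hence, for a large constant $c_1$, the variable $\zeta=K(Z^2-c_1\log2K)_+$ has the stated properties, and $A^2\le c(\log2K+\zeta/K)$.

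The squared $2$-variation of $(\bB_t)$ on the window is at most $2V_{s,K}+1$. Cut the window greedily into maximal blocks of squared variation at most $\theta^2$. Each block but the last exceeds this threshold once the next index is added, and squared variation is superadditive. So there are at most $\min(K,c(1+V_{s,K}))$ blocks.

On a block of length $n$, the mean gradient $\bar\g$ belongs to $\partial_\delta(\w_t)$ for each of its iterates. Therefore
\[
\alpha\sum_{t\in\text{block}}S_{\alpha K}(\w_t)\le\alpha n\|\bar\g\|^2+\frac{\delta^2}{\alpha n}.
\]
Apply Lemma~\ref{lem:descent} with $\gamma/2$ and sum over the blocks. The total error is at most $c\alpha K^{\gamma/2}[(1+V_{s,K})\log2K+\zeta]$, which proves (a). Summing over windows and taking expectations proves (b).
\end{proof}

Taking $T=K^2$ and $\alpha=\theta/K$ gives~\eqref{eq:intro}. By Lemma~\ref{lem:var}, Lazy EGN with any fixed damping and period $P\ge\sqrt T$ thus has the smooth rate $T^{-1/2+o(1)}$. For a fixed period we obtain a floor.

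\begin{corollary}\label{cor:floor}
Let Assumptions~\ref{ass:1}--\ref{ass:2} hold. Run Algorithm~\ref{alg:lazy} with $\lambda\ge1$, period $P$ and a constant $\alpha\le\theta/\lceil\lambda^2P\rceil$. If the iterates stay in $\calW$ and $\bH_t\preceq\bar h\bI$, then
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\,S(\w_t)\le c\,(\lambda^2P)^{-1+\gamma},
\]
where $\theta$ and $c$ depend only on $d,M,G,\bar h,\gamma$.
\end{corollary}
\begin{proof}
Take $\mu=1/(1+\bar h)$ and $K=\lceil\lambda^2P\rceil$. Lemma~\ref{lem:var} gives $V_{s,K}\le c$. Apply~\eqref{eq:rate}.
\end{proof}

We next turn to diminishing learning rates. Once~\eqref{eq:window} is available, the argument is the standard one of stochastic approximation (compare~\cite{davis}).

\begin{theorem}\label{thm:as}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let $\alpha_t=\alpha_0(t+1)^{-a}$ with $\frac12<a\le1$. Consider the event that the iterates stay in $\calW$ and $\limsup_sV_{s,K}\le1$ for every $K$. Almost surely on this event, $\calL(\w_t)$ converges and every limit point is critical.
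\end{theorem}
\begin{proof}
Fix $\eta>0$. Take $K$ large and sum~\eqref{eq:window} over the windows starting at multiples of $K$. The martingale $\sum_i\alpha_{iK}(\zeta_i-\EE[\zeta_i|\calF_{iK}])$ converges because $\sum\alpha_t^2<\infty$. Since $K^{\gamma-1}$ is small and incomplete windows contribute $o(1)$,
\begin{equation}\label{eq:energy}
\calL(\w_t)-\calL(\w_s)\le\sum_{k=s}^{t-1}\alpha_k\big(\eta-S(\w_k)/c\big)+o(1)
\end{equation}
as $s\to\infty$, uniformly in $t>s$. Almost surely this holds for every $\eta$.

At a critical point $\w$ there are patterns $j\in I$ with $f_j(\w)=\calL(\w)$ and convex weights with $\sum\pi_j\nabla f_j(\w)=0$. So $\calL(\w)$ is a critical value of the smooth function $\sum_{j\in I}\pi_jf_j(\w)$ on $\rr^d\times\{\sum\pi_j=1\}$. By Sard's theorem, the critical values on $\calW$ form a compact null set.

If $\calL(\w_t)$ did not converge, it would cross upwards, infinitely often and in vanishing steps, a closed interval free of critical values. On the corresponding compact subset of $\calW$, the function $S$ has a positive minimum. This contradicts~\eqref{eq:energy} for small $\eta$.

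Finally, let a limit point be noncritical. Then $S$ has a positive minimum on a ball of some radius $2r$ around it. After each visit to the concentric ball of radius $r$, the iterates remain in the larger ball until the learning rates add up to $r/G$. By~\eqref{eq:energy} the loss falls by a fixed amount infinitely often, contradicting its convergence.
\end{proof}

On bounded runs the variation hypothesis holds for Lazy EGN whenever the gaps between refreshes tend to infinity, and for~\eqref{eq:gn} whenever $\nu_t\to0$. Either limit may be approached arbitrarily slowly.

\section{Lower Bounds}

\subsection{Exact Gradients}

Call a point \emph{kinked} if $\|\g\|$ is bounded away from zero near it. A kinked critical point is balanced only by gradients from different activation patterns. Nondifferentiable minimizers are a known feature of ReLU losses~\cite{laurent}. Suppose that the network has a linear output layer:
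\[
\Phi(\bb x;\w)=\bb W\phi(\bb x;\vartheta)+\psi(\bb x;\vartheta),\qquad\w=(\bb W,\vartheta).
\]

\begin{theorem}\label{thm:never}
Run~\eqref{eq:scheme} and~\eqref{eq:gn} on the full batch, with $\beta=0$, any $\beta'\in[0,1)$, any $\lambda>0$, $\sum\alpha_t=\infty$ and $\nu_t\to\nu>0$. Let $\w_*$ be a kinked critical point, and let $I$ be the set of samples whose Jacobian is discontinuous at $\w_*$. If the features $\phi_i=\phi(\bb x_i;\vartheta_*)$, $i\in I$, are linearly independent, then there is no initial point from which $\w_t\to\w_*$.
\end{theorem}
\begin{proof}
Suppose that $\w_t\to\w_*$. Let $\av[q_t]$ be the limit of $\sum_{t<T}\alpha_tq_t/\sum_{t<T}\alpha_t$ along a subsequence on which the finitely many bounded averages below all converge. Summation by parts gives $\av[q_t-q_{t-1}]=0$ for bounded $q_t$. Put $\g_t=\g(\w_t)$ and $\bb v_t=\bC_t\g_t$. Convergence gives $\av[\bb d_t]=0$, and hence $\av[\bb v_t]=0$.

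Let $\bar\g_t$ and $\bar\bJ_{i,t}$ be the moving averages of $\g_t$ and $\bJ_i(\w_t)$ with weights $\nu_t$, and put $\bb e_i=\av[\bar\bJ_{i,t}\bb v_t]$. For $i\notin I$ the Jacobians converge, so $\bb e_i=0$.

The $\bb W$-block of $\bJ_i^\top\bb a$ is $\bb a\,\phi(\bb x_i;\vartheta)^\top$, which is continuous in $\w$. Take $\bb r_i$ and $\bQ_i$ at $\w_*$. Then the $\bb W$-block of $\bar\bH_t\bb v_t$ is $\frac1N\sum_i\bQ_i\bar\bJ_{i,t}\bb v_t\phi_i^\top+o(1)$, and $\bar\g_t=\frac1N\sum_i\bar\bJ_{i,t}^\top\bb r_i+o(1)$. Since $\g_t=\bb v_t+\bar\bH_t\bb v_t/\lambda$, averaging gives
\[
\nabla_{\bb W}\calL(\w_*)=\frac1{\lambda N}\sum_{i\in I}\bQ_i\bb e_i\phi_i^\top,\qquad
\av[\bar\g_t^\top\bb v_t]=\frac1N\sum_{i\in I}\bb r_i^\top\bb e_i .
\]
By linear independence there is a matrix $\bb U$ with $\bQ_i\bb U\phi_i=\lambda\bb r_i$ for all $i\in I$. It satisfies
\begin{equation}\label{eq:identity}
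\langle\nabla_{\bb W}\calL(\w_*),\bb U\rangle=\av[\bar\g_t^\top\bC_t\g_t].
\end{equation}
The left side is zero, because $\nabla_{\bb W}\calL$ is a continuous block of $\g$ and $\w_*$ is critical.

We show that the right side is positive. Let
\[
\Gamma_t=\bar\g_t^\top\bC_t\bar\g_t=\max_{\bb q}\big(2\bb q^\top\bar\g_t-\bb q^\top\bC_t^{-1}\bb q\big).
\]
Insert the maximizer $\bb q=\bC_t\bar\g_t$ and use $\bC_t^{-1}\succeq(1-\nu_t)\bC_{t-1}^{-1}$. This gives $\Gamma_t\le(1-\nu_t)\Gamma_{t-1}+2\nu_t\bar\g_t^\top\bC_t\g_t$. Also $\nu_t\|\g_t\|\le\|\bar\g_t\|+\|\bar\g_{t-1}\|$. With $\bC_t\succeq\mu\bI$ we obtain
\[
\av[\bar\g_t^\top\bC_t\g_t]\ge\tfrac12\av[\Gamma_t]\ge\tfrac18\mu\nu^2\av[\|\g_t\|^2]>0,
\]
since $\w_*$ is kinked. This contradicts~\eqref{eq:identity}.
\end{proof}

\paragraph{A network with two weights} Let $\w=(u,z)$ and $\Phi(\bb x;\w)=x_1u+x_2z+(x_3z)_+$. Take the inputs $(1,0,0)$, $(0,1,0)$, $(1,0,1)$, the targets $\varepsilon,\varepsilon/2,-\varepsilon$ with $0<\varepsilon\le1$, and the loss $\frac12(\Phi-y)^2$. With $\sigma=1_{\{z>0\}}$,
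\[
\g=\frac13\begin{pmatrix}2u+z_+\\ z-\frac\varepsilon2+\sigma(u+z+\varepsilon)\end{pmatrix},\qquad
\bH=\frac13\begin{pmatrix}2&\sigma\\ \sigma&1+\sigma\end{pmatrix}.
\]
The component $g_1$ is $1$-Lipschitz, and
\begin{equation}\label{eq:valley}
(2\sigma-1)g_2\ge\varepsilon/6-|g_1|/2 .
\end{equation}
Hence the origin is the only critical point. It is the global minimizer, it is kinked, and it meets the condition of Theorem~\ref{thm:never} with $\bb W=u$ and $I=\{3\}$.

The spectra of $\bH$ and $\bar\bH_t$ lie in $[\frac13,1]$. So $\bH$ and $\bC_t$ have condition number at most $3$, and by the Kantorovich inequality each turns vectors by at most $30^\circ$. Thus $\langle\bC_t\w,\bH\w\rangle\ge\mu\|\w\|^2/6$ with $\mu=\lambda/(1+\lambda)$. Since $\g=\bH\w+O(1)$, a small step without momentum decreases $\|\w\|$ outside a fixed ball, even with bounded gradient noise. The iterates are therefore bounded.

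\begin{corollary}\label{cor:iff}
Consider~\eqref{eq:gn} without momentum, with $\lambda>0$, $\nu_t\to\nu$ and the learning rates of Theorem~\ref{thm:as}. Its bounded runs almost surely have only critical limit points, on every ReLU network and for every batch size, if and only if $\nu=0$.
\end{corollary}
\begin{proof}
If $\nu=0$, apply Lemma~\ref{lem:var} and Theorem~\ref{thm:as} to balls of integer radius. If $\nu>0$, every full-batch run on the network above is bounded and, by Theorem~\ref{thm:never}, does not converge to its only critical point.
\end{proof}

\subsection{Sharpness of the Variation Term}

Form two mini-batches from the three samples above by adding $+3$ or $-3$ to the second target, and draw one uniformly at each step. The loss changes by a constant, and $\hat\g_t=\g(\w_t)+(0,\xi_t)^\top$ with independent uniform signs $\xi_t$. Both batches have the same Gauss-Newton matrix. So the curvature has no sampling error, and $\bC_t$ is independent of $\xi_t$.

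\begin{theorem}\label{thm:lower}
There are absolute constants $\varepsilon_0,c_0>0$ such that the following holds for all $\lambda\ge1$ and $P\ge1$. Run Algorithm~\ref{alg:lazy} with period $P$ on this problem, with $\varepsilon=\varepsilon_0/\sqrt P$ and $\w_0=0$. For every sufficiently small constant learning rate $\alpha$,
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\EE\,S(\w_t)\ge\frac{c_0}{\lambda^2P}.
\]
\end{theorem}
\begin{proof}
All constants in this proof are absolute. We have $\|\w_t\|\le c$ and $\frac12\bI\preceq\bC_t\preceq\bI$. Let $\av$ now denote the limit of time averages of expectations, along a subsequence that realizes the lower limit and on which all averages below converge. Since $g_1$ is $1$-Lipschitz, $S\ge g_1^2/2$. It suffices to prove $\av[|g_1|]\ge1/(c\lambda\sqrt P)$.

\emph{The drift equals the overshoot.} Write $Z_k=z_{kP}$ and $\sigma_k=1_{\{Z_k>0\}}$. During period $k$, the first row of $\bC_t^{-1}(\w_{t+1}-\w_t)=-\alpha\hat\g_t$ reads
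\[
\Big(1+\frac2{3\lambda}\Big)(u_{t+1}-u_t)+\frac{\sigma_k}{3\lambda}(z_{t+1}-z_t)=-\alpha g_1(\w_t).
\]
Let $O_k=|Z_{k+1}|1_{\{\sigma_{k+1}\ne\sigma_k\}}$. Checking the sign cases gives a discrete Tanaka formula, $\sigma_k(Z_{k+1}-Z_k)=(Z_{k+1})_+-(Z_k)_+-O_k$. After telescoping,
\begin{equation}\label{eq:tanaka}
\av[g_1]=\frac{\av[O_k]}{3\lambda\alpha P},
\end{equation}
where $O_k$ is averaged over periods. Let $\eta$ be a small constant. If $\av[|g_1|]>\eta\varepsilon$, we are done. Otherwise we show that $\av[O_k]\ge\alpha\sqrt P/c$.

\emph{The iterates are often near the kink.} In terms of the entries of $\bC_t$,
\[
z_{t+1}-z_t=-\alpha\big(C_{22}(g_2+\xi_t)+C_{21}g_1\big).
\]
Put $l=\alpha/(\eta\varepsilon)$ and $\chi(z)=\sqrt{z^2+l^2}$. From $\chi''\le1/l$ and~\eqref{eq:valley},
\[
\EE[\chi(z_{t+1})-\chi(z_t)|\calF_t]\le-\frac{\alpha\varepsilon}{12}|\chi'(z_t)|+2\alpha|g_1|+c\alpha\eta\varepsilon .
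\]
So $\av[|\chi'|]\le c\eta$. Call a time \emph{good} if $|z_t|\le l$ and $|g_1|\le\varepsilon$. Since $|\chi'|\ge1/\sqrt2$ for $|z|\ge l$, Markov's inequality shows that good times have frequency at least $\frac12$ when $\eta$ is small. This choice of $\eta$ does not depend on $\varepsilon_0$.

\emph{A good time leads to an overshoot.} Put $B=3+1/(\eta\varepsilon_0)$, $n=\lceil8B\rceil+1$ and $\varrho=\alpha\sqrt P/8$. For small $\alpha$ we have $\|\w\|\le4\varepsilon$, and thus $\|\g\|\le c\varepsilon$, throughout the $(n+1)P$ steps after a good time. Fix $\varepsilon_0$ so small that the terms in $\g$ then move $z$ by at most $\varrho$ per period. By Chebyshev's inequality, with probability at least $\frac34$ the next refresh has $|Z_k|\le B\alpha\sqrt P$.

By the Paley--Zygmund inequality, a sum of $P$ signs has a prescribed sign and size at least $\sqrt P/2$ with probability at least $\frac3{32}$. The entry $C_{22}\ge\frac12$ is constant within a period. Hence, with probability at least $(\frac3{32})^n$, each of the next $n$ periods moves $Z_k$ by at least $\varrho$ in the direction of the opposite side of the kink.

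Such a period has either $O_k\ge\varrho/2$ or $|Z_{k+1}|\le\max(|Z_k|-\varrho,\varrho/2)$. The first alternative must hold if $|Z_k|\le\varrho/2$, so it occurs within these $n$ periods. Each overshoot is counted by at most $(n+1)P$ good times. Thus $\av[O_k]\ge\varrho/c$, and~\eqref{eq:tanaka} finishes the proof.
\end{proof}

The parameters $d,M,G,\bar h$ are the same for all these instances. Corollary~\ref{cor:floor} and Theorem~\ref{thm:lower} therefore identify the worst-case floor as $(\lambda^2P)^{-1+o(1)}$, which is $\lambda^{-2+o(1)}$ for EGN. They also show that the exponent $2$ in~\eqref{eq:var} is optimal. If Theorem~\ref{thm:main} held with an exponent $p>2$, the floor would be at most $(\lambda^pP)^{-1+o(1)}$, which fails as $\lambda\to\infty$.

\subsection{Limitations}

\paragraph{Constants} The constants in the upper bounds come from a compactness argument. They are not explicit and depend on the number of activation patterns. Only the exponents are independent of the network. We do not know whether $K^\gamma$ can be replaced by a power of $\log K$.

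\paragraph{Scope} Boundedness of the iterates is assumed in the upper bounds and proved only for the example. Theorem~\ref{thm:never} needs its rank condition. We do not analyze the line search or the adaptive damping rule of~\cite{egn}, and we have not measured how large the floor is on practical tasks.

\section{Conclusion}

On a ReLU network, a preconditioned method pays for changing its preconditioner, and the worst-case price is the squared $2$-variation per iteration. Gauss-Newton pays this price in full, even when its curvature is independent of the gradient noise. Refreshing the curvature less and less often removes the price and also lowers the cost of EGN. Explicit constants for structured architectures, and rules that choose the refresh times from the observed variation, are natural next questions.

\appendix
\section{Proofs and Derivations}\label{apx}

\subsection{A Dyadic Integral Estimate}

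Recall that $[\bb q]_k^2$ is the sum of the squared oscillations of $\bb q$ over the $2^k$ equal subintervals of $[s,t]$.

\begin{lemma}\label{lem:young}
For a Lipschitz path $\bb q$ and a bounded measurable matrix function $\bB$,
\[
\Big\|\int_s^t(\bB(r)-\bB(s))\,d\bb q(r)\Big\|\le[\bB]_0[\bb q]_0+\sum_{k\ge0}[\bB]_k[\bb q]_{k+1}.
\]
\end{lemma}
\begin{proof}
Let $\bb q_k$ be the linear interpolant of $\bb q$ at level $k$. Then $\dot{\bb q}_k\to\dot{\bb q}$ in $L^1$. The integral against $\bb q_0$ is bounded by the first term. On each interval of level $k$, the difference $\bb q_{k+1}-\bb q_k$ is a tent. Its peak is half the difference between the increments of $\bb q$ on the two halves. The integral against this tent is the difference between the means of $\bB$ on the two halves, applied to the peak. Summing over the intervals with the Cauchy--Schwarz inequality gives at most $[\bB]_k[\bb q]_{k+1}$.
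\end{proof}

\subsection{Vector Fields Tangent to Hyperplanes}

A \emph{flat} is a nonempty affine subspace. The constant below does not depend on the angles between the hyperplanes.

\begin{lemma}\label{lem:field}
For all $n$ and $M$ there is a constant $c$ with the following property. Given at most $M$ hyperplanes in $\rr^n$, there is a family $\mathcal A$ of at most $c$ flats, including $\rr^n$, such that the following holds. Let $\Pi\in\mathcal A$, let $\bb v$ be parallel to $\Pi$, and let $\z_0\in\Pi$ have distance at least $\rho>0$ from all flats of $\mathcal A$ of smaller dimension. Then some $c\|\bb v\|/\rho$-Lipschitz vector field $\bb F$ is tangent to all the hyperplanes and has $\bb F(\z_0)=\bb v$.
\end{lemma}
\begin{proof}
We use induction on $n$. The case $n=0$ is trivial, and a constant field works if there are no hyperplanes. By a union bound on the sphere, some direction makes an angle at least $1/c$ with each hyperplane. Take it as the last coordinate and write $\z=(\z',z_n)$. The hyperplanes are then graphs $z_n=\psi_j(\z')$ of affine functions with $\|\nabla\psi_j\|\le c$.

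Apply the induction hypothesis to the zero sets of the nonconstant differences $\psi_i-\psi_j$ to obtain $\mathcal A'$. Let $\mathcal A$ consist of the cylinders $\Pi'\times\rr$ and the graphs of the $\psi_j$ over $\Pi'$, for $\Pi'\in\mathcal A'$.

Let $\Pi$ lie over $\Pi'$. The point $\z_0'$ has distance at least $\rho/c$ from every flat of $\mathcal A'$ of smaller dimension than $\Pi'$. Otherwise the cylinder, or the graph of the same $\psi_j$, over that flat would be too close to $\z_0$. Induction gives a field $\bb F'$ with $\bb F'(\z_0')=\bb v'$ and Lipschitz constant $\kappa=c\|\bb v\|/\rho$.

Put $F_j=\langle\nabla\psi_j,\bb F'\rangle$. Each $F_j$ is $c\kappa$-Lipschitz. Tangency of $\bb F'$ to $\{\psi_i=\psi_j\}$ gives
\[
|F_i-F_j|\le\kappa|\psi_i-\psi_j|,
\]
and this also holds when $\psi_i-\psi_j$ is constant. Hence $F_*(\z',\psi_j(\z')):=F_j(\z')$ is well defined and $c\kappa$-Lipschitz on the union of the hyperplanes.

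If $\Pi$ is a graph, then $F_*(\z_0)=v_n$ already. If $\Pi$ is a cylinder, the graphs over $\Pi'$ have smaller dimension, so $|z_{0,n}-\psi_j(\z_0')|\ge\rho$ for all $j$. Every point $\z$ of the union then has $\|\z-\z_0\|\ge\rho/c$, and
\[
|F_*(\z)-v_n|\le c\|\bb v\|+c\kappa\|\z-\z_0\|\le c\kappa\|\z-\z_0\| .
\]
So we may set $F_*(\z_0)=v_n$. In either case, extend $F_*$ to $\rr^n$ with the same Lipschitz constant by McShane's theorem. The field $\bb F(\z)=(\bb F'(\z'),F_*(\z))$ has the required properties.
\end{proof}

\end{document}
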